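# Convergence of the Derivatives of an Implicit Algorithm for the Split Fixed Point and Convex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the derivatives of the implicit algorithm of Guo, Kang, and Kwun, with respect to its anchor and right-hand side, converge to those of its limit. We work in Euclidean spaces, with a $C^1$ contraction and with right-hand sides interior to the set of consistent ones. The derivatives always converge weakly in $L^2_{\rm loc}$, and the exponent $2$ is sharp. For convex feasibility constraints they converge strongly, however rough the sets are. For fixed point constraints they can oscillate. Given compact fixed point sets, they converge locally in measure for all nonexpansive mappings with those fixed point sets if and only if almost every solution set is flat, meaning that its metric projection has an idempotent derivative almost everywhere. For typical such mappings we compute the limiting quadratic error of the anchor derivative exactly.

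## 1. Introduction

Many reconstruction problems in tomography and signal processing take the form introduced by Censor and Elfving [1]: given closed convex sets $C,Q$ and a linear operator $A$, find $x$ with
$$x\in C,\qquad Ax\in Q.\tag{1}$$
The standard method is Byrne's CQ algorithm [2],
$$x^{k+1}=P_C\big(x^k-\delta A^*(I-P_Q)Ax^k\big),\tag{2}$$
where $P_C,P_Q$ are the metric projections. Xu [3] combined it with Tikhonov regularization to reach the solution of minimum norm.

Guo, Kang, and Kwun [4] brought in nonexpansive mappings $U:C\to C$ and $V:Q\to Q$ and replaced (1) by
$$x\in K:=\operatorname{Fix}U,\qquad Ax\in L:=\operatorname{Fix}V.\tag{3}$$
In the line of Browder [5] and Marino and Xu [6], they defined a net by
$$x_t=t\zeta f(x_t)+(I-tB)UP_C\big(x_t-\delta A^*(I-VP_Q)Ax_t\big),\tag{4}$$
where $f$ is a contraction and $B$ is strongly positive. They proved that $x_t$ converges strongly to a solution of (3) as $t\to0$, provided that one exists. Quantitative work on viscosity schemes, such as [7, 8], concerns the iterates and their residuals.

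In practice the problem depends on data. We add an anchor $a$ to $\zeta f$ and a right-hand side $b$ to the second constraint, so that the solution set becomes
$$\Omega(b)=\{x\in K: Ax-b\in L\}.\tag{5}$$
The net and its limit are then functions $x_t(a,b)$ and $p(a,b)$. The derivative $Dx_t$ measures the amplification of noise, and it is what implicit differentiation of (4) returns. *Does $Dx_t$ converge to $Dp$?* The question has a special feature for (4). The same set can enter the algorithm through its projection or as a fixed point set, and $p$ is the same in both cases.

Fiacco [9] obtained sensitivities from penalty trajectories for smooth programs under second-order and nondegeneracy conditions. Gilbert [10] and Bolte, Pauwels, and Vaiter [11] proved convergence of the derivatives of iterative algorithms under contraction conditions. Schechtman [12] treated limits of derivatives of families definable in an o-minimal structure. In (4) the contraction factor tends to $1$, and the sets and mappings need be neither smooth nor definable, so these results do not answer the question. For the limit itself, the classical general estimate is Hölder continuity of order $1/2$ of a projection with respect to the set [13].

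In this paper we answer the question in Euclidean spaces, for $f\in C^1$ and for $b$ in the interior of $AK-L$.

1. For all $U,V$, the net converges weakly in $W^{1,2}_{\rm loc}$ (Theorem 10). The limit may lie in no $W^{1,r}_{\rm loc}$ with $r>2$ (Example 17).
2. If $U$ and $V$ are identities, the net converges strongly in $W^{1,2}_{\rm loc}$, for arbitrary $C,Q$ (Theorem 12).
3. If almost every $\Omega(b)$ is flat (Definition 2), the net converges strongly in $W^{1,r}_{\rm loc}$ for $r<2$ and all $U,V$ (Theorem 14). This can fail for $r=2$ (Example 18).
4. If $K,L$ are compact, $C,Q$ are the whole spaces, and this flatness condition fails, then the derivatives diverge for typical $U,V$. The error of the anchor derivative has an explicit limit (Theorem 15 and Corollary 16).

These statements concern integrals over the data $(a,b)$. We make no claim about convergence of derivatives at an individual data point.

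Several tools are borrowed. The use of Minty's parametrization with the area formula follows Alberti and Ambrosio [14]. Deriving $W^{1,2}$ bounds from convexity or monotonicity is a classical device; see Santambrogio [15]. Strong convergence at extreme points is Visintin's principle [16]. That typical nonexpansive extensions are isometric is a theme of Kirchheim, Spadaro, and Székelyhidi [17].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the corresponding inner products, and $\|\cdot\|$ for the operator norm.

**Definition 1.** A mapping is *nonexpansive* if it is $1$-Lipschitz. A nonexpansive mapping $W:\mathbb R^d\to\mathbb R^d$ is *rigid* if $DW$ is an orthogonal matrix almost everywhere.

If $W$ is nonexpansive and $F=I-W$, then
$$2\langle Fy-Fy',y-y'\rangle\ge|Fy-Fy'|^2,\tag{6}$$
with equality when $|Wy-Wy'|=|y-y'|$.

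The projection $P_\Gamma$ onto a nonempty closed convex set is the nonexpansive gradient of a convex function. Hence its derivative $\Sigma$, wherever it exists, is symmetric and satisfies $0\le\Sigma\le I$.

**Definition 2.** The set $\Gamma$ is *flat* if $\Sigma^2=\Sigma$ almost everywhere.

Polyhedra are flat. Balls of dimension at least two are not.

**Lemma 3** (see [5]). *Let $W:\mathbb R^d\to\mathbb R^d$ be nonexpansive with a fixed point. The resolvents $(I+\lambda(I-W))^{-1}$ are firmly nonexpansive and converge to $P_{\operatorname{Fix}W}$ as $\lambda\to\infty$.*

By equicontinuity the convergence is locally uniform.

**Lemma 4** (see [18, 19]). *Let $\Phi:\mathbb R^d\to\mathbb R^d$ be Lipschitz.*

*(i) The images of null sets and of $\{\det D\Phi=0\}$ are null. If $\Phi$ is injective on a measurable set $Z$, then $\int_{\Phi(Z)}h=\int_Z(h\circ\Phi)|\det D\Phi|$ for Borel $h\ge0$.*

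*(ii) If bi-Lipschitz bijections $\Phi_k$ of $\mathbb R^d$ have a common Lipschitz constant and converge locally uniformly to $\Phi$, then $|\det D\Phi_k|\to|\det D\Phi|$ weakly\* in $L^\infty$.*

Part (i) is the area formula. Part (ii) is the weak continuity of the Jacobian determinant, combined with the fact that each $\det D\Phi_k$ has constant sign.

**Lemma 5** (Brehm [20]). *Every nonexpansive mapping from a finite subset of $\mathbb R^d$ into $\mathbb R^d$ extends to a continuous piecewise isometry of $\mathbb R^d$, and in particular to a rigid mapping.*

Let $\mathcal U(\Gamma)$ be the set of nonexpansive self-mappings of $\mathbb R^d$ that fix every point of $\Gamma$. With locally uniform convergence it is a compact metrizable space. The next lemma is a variant of results in [17].

**Lemma 6.** *If $\Gamma$ is nonempty, compact, and convex, then the rigid mappings $W$ with $\operatorname{Fix}W=\Gamma$ form a residual subset of $\mathcal U(\Gamma)$.*

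*Proof.* For a compact set $E$ disjoint from $\Gamma$, the mappings without fixed points in $E$ form an open set. It is dense because $(1-s)W+sP_\Gamma$ has fixed point set $\Gamma$ for $0<s<1$. Countably many such $E$ cover the complement of $\Gamma$.

For a ball $E$, the functional $W\mapsto\int_E|DW|^2$ is lower semicontinuous and at most $d\operatorname{vol}(E)$. Equality holds exactly when $DW$ is orthogonal almost everywhere in $E$. The rigid mappings therefore form a $G_\delta$ set, and it remains to prove density.

Take $W\in\mathcal U(\Gamma)$ and finitely many points $y_i$. Intersect a cube containing $\Gamma$ with the sets $\{k:|Wy_i-k|\le|y_i-k|\}$. This gives a polytope containing $\Gamma$. The mapping that fixes its vertices and sends each $y_i$ to $Wy_i$ is nonexpansive, so it has a rigid extension by Lemma 5. This extension fixes the whole polytope, since fixed point sets are convex. It approximates $W$ when the $y_i$ form a fine net in a large ball. ∎

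## 3. Main Results

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be closed and convex. Let $U:C\to C$ and $V:Q\to Q$ be nonexpansive, with nonempty fixed point sets $K$ and $L$. Let $A:\mathbb R^n\to\mathbb R^m$ be linear, and let $\delta>0$ satisfy $\delta\|A\|^2<1$.

Let $B$ be a matrix with $\langle Bx,x\rangle\ge\bar\gamma|x|^2$, where $\bar\gamma>0$; symmetry is not needed. Let $f:\mathbb R^n\to\mathbb R^n$ be a $\kappa$-contraction of class $C^1$, and let $0<\zeta<\bar\gamma/\kappa$. Put
$$g=B-\zeta f,\qquad \mu=\bar\gamma-\zeta\kappa,\qquad t_0=\frac{\mu}{2\|B\|^2},\qquad F_1=I-UP_C,\qquad F_2=I-VP_Q.$$
Then $g$ is Lipschitz and $\mu$-strongly monotone, and the zero sets of $F_1,F_2$ are $K,L$.

The data $\omega=(a,b)$ range over
$$\mathcal O=\mathbb R^n\times\operatorname{int}(AK-L),$$
which we assume nonempty. Let $p=p(a,b)$ be the unique point of $\Omega(b)$ with
$$\langle a-g(p),y-p\rangle\le0\qquad\text{for all }y\in\Omega(b).\tag{7}$$
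It is $1/\mu$-Lipschitz in $a$. The letter $c$ denotes constants independent of $t$.

**Algorithm 7.** For $0<t\le t_0$ and $(a,b)\in\mathbb R^{n+m}$, let $x_t(a,b)$ be the solution of
$$x=t\big(\zeta f(x)+a\big)+(I-tB)UP_C\big(x-\delta A^*F_2(Ax-b)\big).\tag{8}$$
This is (4) with $f$ shifted by $a/\zeta$ and with $Q,V$ translated by $b$.

**Remark 8.** By (6), the mapping $x\mapsto x-\delta A^*F_2(Ax-b)$ is nonexpansive, as in [4]. Also
$$\|I-tB\|^2\le1-2t\bar\gamma+t^2\|B\|^2\le(1-t\bar\gamma+t\mu/4)^2.$$
The right side of (8) is thus a contraction with factor $1-3t\mu/4$. Hence $x_t$ is well defined, and for fixed $t$ it is Lipschitz in $(a,b)$. Note also that $t\|B\|\le1/2$.

We first pass to coordinates in which all quantities are Lipschitz uniformly in $t$. For $z=(z_1,z_2)\in\mathbb R^{n+m}$, put
$$J_tz=\big((I+t^{-1}F_1)^{-1}z_1,\ (I+\delta t^{-1}F_2)^{-1}z_2\big),\qquad J_0z=(P_Kz_1,P_Lz_2).\tag{9}$$
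To $z$ and $t\in[0,t_0]$ we attach
$$\begin{gathered}(v,w)=J_tz,\qquad(\xi,\eta)=z-J_tz,\qquad\sigma=\xi+A^*\eta,\\ x=v+tA^*\eta,\qquad a=g(x)+(I-tB)\sigma,\qquad b=Ax-w.\end{gathered}\tag{10}$$
Write $X_t(z)=x$ and $\Phi_t(z)=(a,b)$. By Lemma 3, the mappings $J_t,X_t,\Phi_t$ have Lipschitz constants independent of $t$ and converge locally uniformly to $J_0,X_0,\Phi_0$.

**Lemma 9.** *(i) For $t>0$, $\Phi_t$ is a bi-Lipschitz bijection and $x_t\circ\Phi_t=X_t$. If $\Phi_0(z)\in\mathcal O$, then $p(\Phi_0(z))=X_0(z)$.*

*(ii) Let $\Delta$ denote differences of the quantities (10) at two points $z,z'$ with the same $t\in[0,t_0]$. Then*
$$\langle\Delta a,\Delta x\rangle-\langle\Delta b,\Delta\eta\rangle=\langle\Delta g(x),\Delta x\rangle+\mathcal D-t\langle B\Delta\sigma,\Delta x\rangle,\tag{11}$$
*where*
$$\begin{aligned}\mathcal D&:=\langle\Delta\xi,\Delta v\rangle+\langle\Delta\eta,\Delta w\rangle+t\langle\Delta\xi,A^*\Delta\eta\rangle\\&\ \ge\tfrac t2|\Delta\sigma|^2+\tfrac t2\big(\delta^{-1}|\Delta\eta|^2-|A^*\Delta\eta|^2\big)\ge0.\end{aligned}\tag{12}$$
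*Consequently, with $\beta=(\delta^{-1}-\|A\|^2)/2>0$,*
$$\tfrac\mu2|\Delta x|^2+\beta t|\Delta\eta|^2\le\langle\Delta a,\Delta x\rangle-\langle\Delta b,\Delta\eta\rangle.\tag{13}$$

*(iii) For compact $E\subset\mathcal O$, the set $\bigcup_{0\le t\le t_0}\Phi_t^{-1}(E)$ is bounded.*

*Proof.* (i) For $t>0$ we have $t\xi=F_1v$ and $t\eta=\delta F_2w$. Hence
$$v=x-\delta A^*F_2(Ax-b),\qquad UP_Cv=x-t\sigma,$$
and the formula for $a$ in (10) is a rearrangement of (8). Conversely, $(a,b)$ determines $x=x_t(a,b)$ and then $w,\eta,v,\xi,z$, all in a Lipschitz way.

For $t=0$ we have $v\in\Omega(b)$, and $\xi,\eta$ are normal to $K,L$ at $v,w$. Thus, for $y\in\Omega(b)$,
$$\langle a-g(v),y-v\rangle=\langle\xi,y-v\rangle+\langle\eta,Ay-b-w\rangle\le0,$$
which is (7).

(ii) To get (11), expand $\langle\Delta a,\Delta x\rangle$ using $\Delta x=\Delta v+tA^*\Delta\eta$ and $A\Delta x=\Delta w+\Delta b$. By (6), or by monotonicity of normal cones when $t=0$,
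$$\langle\Delta\xi,\Delta v\rangle\ge\tfrac t2|\Delta\xi|^2,\qquad\langle\Delta\eta,\Delta w\rangle\ge\tfrac t{2\delta}|\Delta\eta|^2.$$
This gives (12). Then (13) follows from $t|\langle B\Delta\sigma,\Delta x\rangle|\le\frac t2|\Delta\sigma|^2+\frac\mu4|\Delta x|^2$.

(iii) Choose $\rho>0$ and finitely many points $b_i=Ak_i-l_i$, with $k_i\in K$ and $l_i\in L$, whose convex hull contains the closed $\rho$-ball about $b$ whenever $(a,b)\in E$. At $z'=(k_i,l_i)$ the quantities (10) are $\xi=0$, $\eta=0$, $x=k_i$, and $\Phi_t(z')=(g(k_i),b_i)$. So if $\Phi_t(z)=(a,b)\in E$, then (13) yields
$$\tfrac\mu4|x-k_i|^2+\langle b-b_i,\eta\rangle\le\mu^{-1}|a-g(k_i)|^2.$$
For some $i$ we have $\langle b-b_i,\eta\rangle\ge\rho|\eta|$. Thus $x$ and $\eta$ are bounded. By (10), so are $\sigma,\xi,v,w$, and $z$. ∎

Where $J_t$ is differentiable, (11)–(13) also hold for directional derivatives, which we denote by dots. At such points put
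$$S_t=DJ_t,\qquad j_t=|\det D\Phi_t|,\qquad M_t=DX_t\,(D\Phi_t)^{-1},$$
the last when the inverse exists. For $t>0$ it always exists, and $M_t=Dx_t\circ\Phi_t$.

**Theorem 10.** *As $t\to0$, $x_t\to p$ locally uniformly on $\mathcal O$ and weakly in $W^{1,2}_{\rm loc}(\mathcal O)$. In particular, $p\in W^{1,2}_{\rm loc}(\mathcal O)$.*

*Proof.* Let $t_k\to0$ and $\omega_k\to\omega\in\mathcal O$. By Lemma 9(iii), the points $z_k=\Phi_{t_k}^{-1}(\omega_k)$ are bounded. Each cluster point $z$ satisfies $\Phi_0(z)=\omega$, and so $X_0(z)=p(\omega)$. Therefore
$$x_{t_k}(\omega_k)=X_{t_k}(z_k)\to p(\omega).$$
This proves locally uniform convergence. It also shows that $\Phi_0$ attains every point of $\mathcal O$.

Let $\eta_t(\omega)$ be the value of $\eta$ at $\Phi_t^{-1}(\omega)$. Summing (13) over the coordinate directions of $\omega$, we obtain
$$\tfrac\mu2|Dx_t|^2\le\operatorname{div}_ax_t-\operatorname{div}_b\eta_t\qquad\text{a.e.}\tag{14}$$
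For $0\le\varphi\in C_c^\infty(\mathcal O)$, integration by parts gives
$$\frac\mu2\int\varphi|Dx_t|^2\le\int\big(\langle\nabla_b\varphi,\eta_t\rangle-\langle\nabla_a\varphi,x_t\rangle\big).$$
The right side is bounded by Lemma 9(iii), and weak convergence follows. ∎

Since $x$ and $\eta$ are uniformly Lipschitz in $z$, the right side of (14) is at most $c\|(D\Phi_t)^{-1}\|$. The cofactors of $D\Phi_t$ are uniformly bounded. Hence, for $t>0$,
$$\|(D\Phi_t)^{-1}\|\,j_t\le c,\qquad|M_t|^2j_t\le c.\tag{15}$$

Let $\mathcal R$ be the set of $z\in\Phi_0^{-1}(\mathcal O)$ at which $J_0$ is differentiable and $j_0(z)>0$.

**Lemma 11.** *The mapping $\Phi_0$ is injective on $\mathcal R$, and $\Phi_0(\mathcal R)$ has full measure in $\mathcal O$. For $z\in\mathcal R$, the function $p$ is differentiable at $\Phi_0(z)$, with derivative $M_0(z)$.*

*Proof.* Let $z\in\mathcal R$ and $\omega=\Phi_0(z)$. Suppose that $z'\ne z$ is another preimage of $\omega$. By Lemma 9(i), $J_0z'=J_0z$. Since $J_0$ is a metric projection, it is constant on the segment $[z,z']$. Then $\Phi_0$ is affine, and hence constant, on this segment. This contradicts $j_0(z)>0$.

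As $\omega'\to\omega$, any preimages $z'$ of $\omega'$ are bounded and therefore tend to $z$. It follows that
$$z'-z=D\Phi_0(z)^{-1}(\omega'-\omega)+o(|\omega'-\omega|).$$
Since $p(\omega')=X_0(z')$, the derivative is $M_0(z)$. Finally, $\Phi_0$ attains every point of $\mathcal O$, so the statement on measure follows from Lemma 4(i). ∎

This derivative agrees almost everywhere with the weak derivative of $p$ [18]. Set $x_0=p$, and set $M_0=0$ outside $\mathcal R$.

In the following proofs, fix $0\le\varphi\in C_c^\infty(\mathcal O)$. Let $Z$ be the preimage under $\Phi_0$ of a compact neighborhood of $\operatorname{supp}\varphi$ in $\mathcal O$. By Lemma 9(iii), $Z$ is compact and contains $\Phi_t^{-1}(\operatorname{supp}\varphi)$ for small $t$. Thus, for small $t\ge0$ and continuous $\Psi\ge0$,
$$\int\varphi\,\Psi(Dx_t)\,d\omega=\int_Z\varphi(\Phi_t)\,\Psi(M_t)\,j_t\,dz.\tag{16}$$

We now treat the convex feasibility problem.

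**Theorem 12.** *If $U$ and $V$ are the identities of $C$ and $Q$, then $x_t\to p$ strongly in $W^{1,2}_{\rm loc}(\mathcal O)$.*

*Proof.* In this case $K=C$, $L=Q$, and
$$J_tz=\Big(P_Cz_1+\tfrac t{1+t}(z_1-P_Cz_1),\ P_Qz_2+\tfrac t{\delta+t}(z_2-P_Qz_2)\Big).$$
Fix $z\in Z$ at which $J_0$ is differentiable. Then $S_t\to S_0$, $DX_t\to DX_0$, and $D\Phi_t\to D\Phi_0$ at $z$. We claim that
$$|M_t|^2j_t\to|M_0|^2j_0.$$
This is clear if $j_0>0$. If $j_0=0$, it suffices to show that $M_t$ stays bounded.

Let $S^1,S^2$ be the two symmetric blocks of $S_0$, and put
$$\mathcal N=\{e\in\mathbb R^m:S^1A^*e=0,\ S^2e=0\}.$$
For $e\in\mathcal N$, consider the direction $\dot z=(-(1+t)A^*e,\ (1+t/\delta)e)$. It gives
$$\dot v=-tA^*e,\qquad\dot\xi=-A^*e,\qquad\dot w=te/\delta,\qquad\dot\eta=e.$$
Hence $\dot x=0$, $\dot a=0$, and $\dot b=-te/\delta$. Therefore $M_t$ vanishes on $\{0\}\times\mathcal N$.

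Next we show that the range of $D\Phi_0$ is $\mathbb R^n\times\mathcal N^\perp$. It is contained in this space because $\dot b=AS^1\dot z_1-S^2\dot z_2$. If $D\Phi_0\dot z=0$, then (13) gives $\dot v=0$, and so $\dot w=0$ and $\dot\xi=-A^*\dot\eta$. Thus $\dot z=(-A^*\dot\eta,\dot\eta)$ with $\dot\eta\in\mathcal N$. The kernel has dimension at most $\dim\mathcal N$, which proves the equality.

Every $\dot\omega$ can now be written as $D\Phi_0\dot z+(0,e)$, with $e\in\mathcal N$ and $|\dot z|\le c_z|\dot\omega|$. Then
$$M_t\dot\omega=DX_t\dot z+M_t(D\Phi_0-D\Phi_t)\dot z.$$
This gives $\|M_t\|\le c\,c_z+o(1)\|M_t\|$, and the claim follows.

By (15), (16), and dominated convergence,
$$\int\varphi|Dx_t|^2\to\int\varphi|Dp|^2.$$
Together with weak convergence, this yields $\int\varphi|Dx_t-Dp|^2\to0$. ∎

For general $U,V$, the derivatives $S_t$ need only converge weakly. To measure the loss, put $G=Dg(p)$ and
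$$\Theta=\operatorname{tr}D_ap-\langle G\,D_ap,\,D_ap\rangle.\tag{17}$$

**Lemma 13.** *We have $\Theta\ge0$ almost everywhere. Moreover, $\Theta=0$ almost everywhere in $\mathcal O$ if and only if $\Omega(b)$ is flat for almost every $b\in\operatorname{int}(AK-L)$.*

*Proof.* Fix $b$, and put $P=P_{\Omega(b)}$ and $h(y)=g(Py)+y-Py$. By (7), the mapping $h$ is a bi-Lipschitz bijection with inverse $a\mapsto p+a-g(p)$, and $p(h(y),b)=Py$.

Where $\Sigma=DP(y)$ exists, put $Y=Dh(y)^{-1}$. Then $D_ap=\Sigma Y$ and $I-GD_ap=(I-\Sigma)Y$. Consequently,
$$\Theta(h(y),b)=\operatorname{tr}\big(Y^*(\Sigma-\Sigma^2)Y\big).$$
This is nonnegative, and it vanishes exactly when $\Sigma^2=\Sigma$. Fubini's theorem completes the proof. ∎

The next theorem imposes no condition on $K$ and $L$ separately. Flatness of the solution sets also controls the derivative in $b$, although changing $b$ moves these sets.

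**Theorem 14.** *Suppose that $\Omega(b)$ is flat for almost every $b\in\operatorname{int}(AK-L)$. Then $x_t\to p$ strongly in $W^{1,r}_{\rm loc}(\mathcal O)$ for every $1\le r<2$.*

*Proof.* Let $\Pi(z)$ be the orthogonal projection onto $\mathcal F(z)=\ker(S_0-S_0^2)$. Firm nonexpansiveness gives $\|2S_t-I\|\le1$, while $2S_0-I$ is isometric on $\mathcal F$. Hence $|(2S_t-I)\Pi|\le|(2S_0-I)\Pi|$, and expanding the square gives
$$|(S_t-S_0)\Pi|^2\le\big\langle(S_0-S_t)\Pi,\ (2S_0-I)\Pi\big\rangle.$$
Since $S_t\to S_0$ weakly\* in $L^\infty$, we get $(S_t-S_0)\Pi\to0$ in $L^2(Z)$. It suffices to prove the theorem along sequences $t\to0$ for which this convergence also holds almost everywhere.

Fix such a sequence and a bounded continuous $\Psi\ge0$. We claim that
$$|\Psi(M_t)-\Psi(M_0)|\,j_t\to0\qquad\text{a.e. on }Z\cap\mathcal R.\tag{18}$$
By Lemmas 11 and 13, we may fix $z$ such that $\Theta(\Phi_0(z))=0$, all $S_t$ in the sequence exist, and $(S_t-S_0)\Pi\to0$ at $z$.

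For $\dot a\in\mathbb R^n$, let $\dot z=(D\Phi_0)^{-1}(\dot a,0)$. Dots will refer to this direction at $t=0$. By (11),
$$\langle\dot a,\dot v\rangle-\langle G\dot v,\dot v\rangle=\langle S_0\dot z,(I-S_0)\dot z\rangle.\tag{19}$$
This is a nonnegative quadratic form in $\dot a$ with trace $\Theta=0$. It therefore vanishes, and so $\dot z\in\mathcal F$ for every $\dot a$.

To prove (18), we may pass to a further subsequence, depending on $z$, along which $S_t\to S$. Then $S=S_0$ on $\mathcal F$, and the quadratic form $y\mapsto\langle Sy,(I-S)y\rangle$ is nonnegative. Moreover, $D\Phi_t$ tends to the matrix $\Lambda$ given by
$$\Lambda y=(Gv'+\xi'+A^*\eta',\ Av'-w'),\qquad(v',w')=Sy,\quad(\xi',\eta')=(I-S)y.$$
If $\Lambda$ is singular, then $j_t\to0$ and (18) holds. Otherwise $M_t$ tends to the matrix $M$ that sends $\Lambda y$ to $v'$. We show that $M=M_0$.

Since $\dot z\in\mathcal F$, we have $\Lambda\dot z=(\dot a,0)$ and $M(\dot a,0)=\dot v=M_0(\dot a,0)$.

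Now let $\Lambda y=(0,b')$. The nonnegative form above vanishes at $\dot z$, so its polarization vanishes at $(\dot z,y)$:
$$\langle\dot v,\xi'\rangle+\langle\dot w,\eta'\rangle+\langle v',\dot\xi\rangle+\langle w',\dot\eta\rangle=0.$$
Substitute $\dot w=A\dot v$, $w'=Av'-b'$, $\xi'+A^*\eta'=-Gv'$, and $\dot\xi+A^*\dot\eta=\dot a-G\dot v$. We obtain
$$\big\langle v',\ \dot a-(G+G^*)\dot v\big\rangle=\langle b',\dot\eta\rangle\qquad\text{for all }\dot a\in\mathbb R^n.\tag{20}$$
The linear mapping $\dot a\mapsto\dot a-(G+G^*)\dot v$ is invertible. Indeed, on its kernel $\langle\dot a,\dot v\rangle=2\langle G\dot v,\dot v\rangle$. Since (19) vanishes, this forces $\dot v=0$, and then $\dot a=0$.

Thus (20) determines $v'$ from $b'$ and $S_0$ alone. The same computation applies with $S_0$ in place of $S$, so $M(0,b')=M_0(0,b')$. This proves (18).

By Lemma 4(ii), $j_t\to j_0$ weakly\*. In particular, $\int_{Z\setminus\mathcal R}j_t\to0$. Using (16), (18), and dominated convergence, we get
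$$\int\varphi\,\Psi(Dx_t)=\int_Z\varphi(\Phi_0)\Psi(M_0)j_t+o(1)\longrightarrow\int\varphi\,\Psi(Dp).$$
For $1<r<2$, take $\Psi=\min\{|\cdot|^r,k\}$ and let $k\to\infty$. The $L^2$ bound of Theorem 10 makes the truncation error uniformly small. Hence $\int\varphi|Dx_t|^r\to\int\varphi|Dp|^r$. Weak convergence and uniform convexity of $L^r$ now give strong convergence. The case $r=1$ follows. ∎

Without flatness, $\Theta$ bounds the error of the anchor derivative, and rigid mappings attain the bound. Define
$$\mathcal E_t(\varphi)=\int\varphi\,\big\langle G(D_ax_t-D_ap),\ D_ax_t-D_ap\big\rangle.$$
This is comparable to $\int\varphi|D_ax_t-D_ap|^2$, and it equals that integral when $B=I$ and $f=0$.

**Theorem 15.** *For every $0\le\varphi\in C_c^\infty(\mathcal O)$,*
$$\limsup_{t\to0}\mathcal E_t(\varphi)\le\int\varphi\,\Theta.\tag{21}$$
*If $C=\mathbb R^n$, $Q=\mathbb R^m$, and $U,V$ are rigid, then*
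$$\lim_{t\to0}\mathcal E_t(\varphi)=\int\varphi\,\Theta.\tag{22}$$

*Proof.* Differentiate in the direction $\dot\omega=(e_i,0)$, where $e_i$ is a coordinate vector. By (13) and (10),
$$|\dot x|\le2/\mu,\qquad t|\dot\eta|^2\le c,\qquad|\dot\sigma|\le c.\tag{23}$$
Let $\mathcal D_i\ge0$ be the corresponding value of (12). Summing (11) over $i$ gives
$$\operatorname{tr}D_ax_t=\langle Dg(x_t)D_ax_t,\,D_ax_t\rangle+\sum_i\mathcal D_i+O(t).$$
Here $Dg(x_t)\to G$ locally uniformly and $D_ax_t\to D_ap$ weakly. Expanding $\mathcal E_t(\varphi)$, we find
$$\mathcal E_t(\varphi)=\int\varphi\,\Theta-\sum_i\int\varphi\,\mathcal D_i+o(1).\tag{24}$$
This proves (21).

Suppose now that $U,V$ are rigid. For $t>0$, both $\Phi_t$ and $J_t$ are bi-Lipschitz bijections. So $DU(v)$ and $DV(w)$ exist and are orthogonal for almost every $\omega$, and the first inequality in (12) becomes an equality for the derivatives. By (23),
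$$\mathcal D_i\le ct+ct|\dot\eta|^2\le ct+c\sqrt t\,|\dot\eta|\le ct+c\sqrt t\,\|(D\Phi_t)^{-1}\|.$$
Changing variables to $z$ and using (15), we obtain $\int\varphi\,\mathcal D_i=O(\sqrt t)$. Now (22) follows from (24). ∎

**Corollary 16.** *Let $C=\mathbb R^n$ and $Q=\mathbb R^m$, and let $K,L$ be compact convex sets with $\operatorname{int}(AK-L)\ne\emptyset$. The following are equivalent.*

*(i) $Dx_t\to Dp$ locally in measure on $\mathcal O$ for all nonexpansive $U,V$ with $\operatorname{Fix}U=K$ and $\operatorname{Fix}V=L$.*

*(ii) $\Omega(b)$ is flat for almost every $b\in\operatorname{int}(AK-L)$.*

*Moreover, a residual set of pairs $(U,V)\in\mathcal U(K)\times\mathcal U(L)$ have fixed point sets $K,L$ and satisfy (22). If (ii) fails, then for these pairs $D_ax_t$ does not converge locally in measure on $\mathcal O$ along any sequence $t\to0$.*

*Proof.* Theorem 14 shows that (ii) implies (i). The residual set is supplied by Lemma 6 and Theorem 15.

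If (ii) fails, Lemma 13 gives a $\varphi$ with $\int\varphi\,\Theta>0$. By (23), the matrices $D_ax_t$ are uniformly bounded. Convergence in measure along a sequence would therefore be convergence in $L^2_{\rm loc}$, necessarily to the weak limit $D_ap$. This contradicts (22). ∎

For instance, let $B=I$, $f=0$, and $n\ge2$. Let $K$ be the unit ball, and let $L$ be a ball so large that $\Omega(b)=K$ for small $b$. For such $b$ and for $|a|>1$,
$$\Theta=(n-1)\frac{|a|-1}{|a|^2}.$$
For typical $U,V$, this is the limiting density of $|D_ax_t-D_ap|^2$. When the same two balls enter through their projections, the limiting density is zero by Theorem 12.

We finish by showing that the exponents cannot be improved. Take $n=3$, $m=1$, $Ax=x_3$, $Q=\{0\}$, $B=I$, and $f=0$. Then $p(a,b)$ is the projection of $a$ onto $K\cap\{x_3=b\}$.

Both examples use one computation. Let $\epsilon,\vartheta>0$ and let $\ell$ be affine. Suppose that, near each point
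$$q_s=(s,\ \ell(s,\epsilon s),\ \epsilon s),\qquad1<s<2,$$
the set $K$ is given by $x_2\ge\vartheta|x_3-\epsilon x_1|+\ell(x_1,x_3)$. Then $p(a,b)=q_s$ whenever
$$b=\epsilon s,\qquad a=q_s+(\tau\nu,-\tau,\rho),\qquad1<\tau<2,\quad|\nu-\partial_1\ell|<\vartheta\epsilon,\quad0<\rho<1.$$
The mapping $(s,\tau,\nu,\rho)\mapsto(a,b)$ is injective, with Jacobian of modulus $\epsilon\tau$. Its image $E$ is open, and $p_1=b/\epsilon$ on $E$. Hence
$$\operatorname{vol}(E)=3\vartheta\epsilon^2,\qquad\int_E|Dp|^r\ge3\vartheta\epsilon^{2-r}.\tag{25}$$
Put $\epsilon_k=2^{-k^2}$. In each example below, the resulting sets $E_k$ lie in one bounded subset of $\mathcal O=\mathbb R^4$.

**Example 17.** Let $U=I$ and
$$C=K=\Big\{x:\ x_2\ge\sum_{k\ge1}2^{-k}|x_3-\epsilon_kx_1|\Big\}.$$
Near the $k$th edge all the other terms are linear, so (25) applies with $\epsilon=\epsilon_k$ and $\vartheta=2^{-k}$. For $r>2$, the lower bounds $3\cdot2^{(r-2)k^2-k}$ tend to infinity. Thus $p\notin W^{1,r}_{\rm loc}$ for every $r>2$, even for a feasibility problem with one linear equation.

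**Example 18.** Let $C=\mathbb R^3$. The polyhedra
$$K_k=\{x:\ |x_1|\le3,\ x_2\ge|x_3-\epsilon_kx_1|-3\epsilon_k\}$$
decrease to $K=\{x:|x_1|\le3,\ x_2\ge|x_3|\}$. By (25), the solution function $p^{(k)}$ for $K_k$ satisfies $\int_{E_k}|Dp^{(k)}|^2\ge3$, while $\operatorname{vol}(E_k)\to0$.

We construct $U=\sum_kc_kP_{K_k}$ with $c_k>0$ and $\sum_kc_k=1$, so that $\operatorname{Fix}U=K$. Suppose that $c_1,\dots,c_{k-1}$ have been chosen and that $r_k=1-\sum_{i<k}c_i>0$. The mapping
$$U_k=\sum_{i<k}c_iP_{K_i}+r_kP_{K_k}$$
has fixed point set $K_k$. By Theorem 10 and lower semicontinuity, there is $t_k<1/k$ for which its net satisfies
$$\int_{E_k}|Dx_{t_k}|^2>2.\tag{26}$$
For fixed $t_k$, the solution of (8) depends continuously on $U$, locally uniformly in $\omega$. By lower semicontinuity again, there is $\rho_k>0$ such that (26) persists for every nonexpansive $U$ with $|Ux-U_kx|\le\rho_k|x|$ for all $x$. Choose $c_k\in(0,r_k)$ with $r_{k+1}\le\min\{\rho_k/2,\,2^{-k}\}$.

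All the projections fix $0$, so the resulting $U$ satisfies $|Ux-U_kx|\le2r_{k+1}|x|$. Hence (26) holds for $U$ and every $k$. Since $\operatorname{vol}(E_k)\to0$, the functions $|Dx_{t_k}|^2$ are not uniformly integrable. Every $\Omega(b)$ is a polyhedron, yet $x_t$ does not converge strongly in $W^{1,2}_{\rm loc}$.
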